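# THE SECOND TERM IN SANOV'S FORMULA FOR THE WASSERSTEIN DISTANCE ON A CUBE

Claude

*Autonomous unpublished manuscript*

## 1. Summary

We study both tails, at a fixed threshold, of the quadratic Wasserstein distance between the empirical distribution of $n$ independent observations and a reference distribution. The sampling and reference distributions have positive Lipschitz densities on the unit cube of $R^m$. Sanov's theorem gives the first term, $-nK$, of the logarithm of the tail probability.

For $m\ge3$ we show that the second term has order $n^{1-2/m}$, and we express its coefficient through the constant of the random matching problem (theorem 1). For $m=2$ and a smooth reference density, the probability is $n^{r_n}e^{-nK}$ with $r_n$ bounded. We find $\lim r_n$ for every lower tail and every nondegenerate upper tail, and show that the limit always exists if the reference density is analytic (theorem 2). When both distributions are uniform on the square, the limit is computed for all thresholds (theorem 3). It varies continuously with the threshold and approaches $\pi/8-1/2$ and $\pi/16-1/2$ at the two ends of the range.

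## 2. The general problem

Let $F_n$ be the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$. Write $I(G,F)=\int\log(dG/dF)\,dG$, with the value $\infty$ unless $G\ll F$, and let $I(A,F)$ be its infimum over $G\in A$. By Sanov's theorem [23], [12], $\log P\{F_n\in A\}=-nI(A,F)+o(n)$ for suitable sets $A$. Hoeffding [18] took up the problem of finding $r_n$ in

$$P\{F_n\in A\}=n^{r_n}\exp\{-nI(A,F)\}.\tag{1}$$

For multinomial distributions he related $r_n$ to the volume of the part of $A$ where $I(\cdot,F)$ is nearly minimal. For a half-space the exponent is ordinarily $-1/2$ (Bahadur and Ranga Rao [5]). For the infinite union of half-spaces defined by the Kolmogorov distance, Hoeffding obtained bounds that differ by a power of $n$.

Precise results for sets determined by finitely many sample means are due to Borovkov and Rogozin [9], Iltis [19], and others. In infinite dimensions, Bolthausen [8] evaluated Laplace integrals of smooth functionals, assuming a central limit theorem in the underlying Banach space. Bounds for convex sets are given by Einmahl and Kuelbs [14] and Yu [26]. The functional considered below is not of Bolthausen's kind, since its second derivative has infinite trace. The concentration inequalities available for it, such as those of Fournier and Guillin [15], do not identify a second term.

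Throughout, $Q=[0,1]^m$ with $m\ge2$, and $F,F^*$ are distributions with positive Lipschitz densities $f,f^*$ on $Q$. Let $W^2(G,H)$ be the minimum of $\int|x-y|^2\,d\pi$ over the couplings $\pi$ of $G$ and $H$. Put $w(G)=W^2(G,F^*)$. Fix $c$ with $0<c<\max w$ and $c\ne w(F)$, and let

$$A=\{G\mid\sigma(w(G)-c)\ge0\},\qquad \sigma=\operatorname{sgn}(c-w(F)),\qquad K=I(A,F).\tag{2}$$

For $\sigma=1$ the set $A$ is a union of half-spaces, and for $\sigma=-1$ it is a ball. In both cases $0<K<\infty$. Let $\mathcal M$ be the set of $G\in A$ with $I(G,F)=K$.

We use the following result on random matching, a subject that goes back to Ajtai, Komlós and Tusnády [1]. If $U_n$ is the empirical distribution of $n$ observations from the uniform distribution $U$ on $Q$, then

$$nEW^2(U_n,U)\sim a_n,\qquad a_n=\begin{cases}(4\pi)^{-1}\log n,&m=2,\\ \beta_m n^{1-2/m},&m\ge3,\end{cases}\tag{3}$$

where $0<\beta_m<\infty$. This is due to Ambrosio, Stra and Trevisan [3] for $m=2$. For all $m\ge3$ it is proved by Goldman and Trevisan [16].

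We shall see that each $G\in\mathcal M$ has a density $g$ proportional to $f\exp\{\lambda(|x|^2-2u(x))\}$. Here $\nabla u$ is the optimal map from $G$ to $F^*$, and $\sigma\lambda>0$. Define

$$\gamma(g,u)=\int_Q g^{1-2/m}(\det\nabla^2u)^{1/m}dx,\qquad \kappa(G)=\lambda\gamma(g,u),\qquad\kappa=\max_{G\in\mathcal M}\kappa(G).\tag{4}$$

Our main formula is

$$P\{F_n\in A\}=n^{-1/2}\exp\{-nK+(\kappa+o(1))a_n\}.\tag{5}$$

It holds with no further assumption if $m\ge3$. For $m=2$ it holds under the conditions of theorem 2(B).

The proof splits $w(F_n)$ into a linear term and a random matching cost. An analogous splitting is used for Coulomb gases by Sandier and Serfaty [22]. We then condition on the counts in a fixed number of small, overlapping cells. This makes the matching cost nearly constant, and leaves a multinomial problem to which Hoeffding's method applies.

## 3. Potentials

We identify a measure with its density, write $|\mu|$ for total mass, and use $W$ for any two measures of equal mass. The letter $C$ denotes positive constants.

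The following facts on optimal transportation are standard [25]. We have

$$w(G)=\max_\varphi\left\{\int\varphi\,dG+\int\min_{x\in Q}\big(|x-y|^2-\varphi(x)\big)\,dF^*(y)\right\},\tag{6}$$

where $\varphi$ ranges over the compact convex set of functions with Lipschitz constant at most $2\sqrt m$ and $\int\varphi\,dx=0$. The expression in braces is jointly continuous, affine in $G$, and concave in $\varphi$. A maximizer is called a *potential* of $G$. If $G$ has a density and $\varphi$ is a potential, then $x-\frac12\nabla\varphi(x)$ is the optimal map, so that

$$w(G)=\tfrac14\int|\nabla\varphi|^2\,dG.\tag{7}$$

If the density $g$ is positive and Lipschitz, the potential is unique. Write it as $\varphi=|x|^2-2u$. Then $u\in C^{2,3/4}(Q)$, its Hessian is positive definite, $\nabla u(Q)=Q$, and

$$f^*(\nabla u)\det\nabla^2u=g,\qquad \partial_j\varphi=0\quad\text{for }x_j\in\{0,1\}.\tag{8}$$

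The $C^{2,3/4}$ norm of $u$ and the norm of $(\nabla^2u)^{-1}$ are bounded in terms of the Lipschitz norms and lower bounds of $g,f^*$. This is Caffarelli's regularity theory [10] in the periodic form of Cordero-Erausquin [11], applied to the even extensions of $g,f^*$ with period 2. Indeed, by uniqueness the periodic potential is even in each coordinate. This gives the boundary condition, and then $\nabla u(Q)=Q$ because $\partial_ju$ increases in $x_j$.

More generally, call $(g,u)$ a *regular pair* if $g$ is a positive continuous probability density on $Q$, $u\in C^2(Q)$ has positive definite Hessian, and $\nabla u(Q)=Q$. Put

$$D(x,y)=2\{u(x)-u(y)-\nabla u(y)\cdot(x-y)\},\qquad T(\mu,\mu')=\min_\pi\int D\,d\pi,$$

the minimum being over couplings of $\mu$ and $\mu'$. We have $C^{-1}|x-y|^2\le D\le C|x-y|^2$ and $|\nabla D|\le C|x-y|$. Thus $D^{1/2}$ is Lipschitz, and composition of couplings gives

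$$|T^{1/2}(\mu_1,\mu_1')-T^{1/2}(\mu_2,\mu_2')|\le C\{W(\mu_1,\mu_2)+W(\mu_1',\mu_2')\}.\tag{9}$$

Suppose $u$ comes from the potential of $G$. Since

$$|x-\nabla u(y)|^2=|y-\nabla u(y)|^2+\varphi(x)-\varphi(y)+D(x,y),$$

minimizing over couplings gives, for every distribution $H$ on $Q$,

$$w(H)=w(G)+\int\varphi\,d(H-G)+T(H,G).\tag{10}$$

This computation also underlies the stability bounds of Manole et al. [20].

Finally, let $e_\ell$ be the orthonormal cosine basis of $L^2(Q)$, indexed by vectors of nonnegative integers. Put $\|\mu\|_*^2=\sum_{\ell\ne0}|\ell|^{-2}(\int e_\ell\,d\mu)^2$. Peyre's inequality [21] implies that, for a density $\rho$ and a measure $\mu$ of the same mass,

$$W^2(\mu,\rho)\le C(\inf\rho)^{-1}\|\mu-\rho\|_*^2.\tag{11}$$

## 4. Random matching

We need (3) for a nonuniform density and the cost $T$. For $m=2$ and squared distances, the nonuniform case was settled by Ambrosio, Goldman and Trevisan [2]. In higher dimensions, the results of [7], [13] for nonuniform densities bound the upper and lower limits by two possibly different constants. We give a comparison argument that yields the limit for every $m\ge2$.

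Fix a regular pair $(g,u)$, let $t\to\infty$, and put $\epsilon_t^2=a_t/t$. Then

$$1/t=o(\epsilon_t^2),\qquad t^{-2/m}=O(\epsilon_t^2),\qquad\epsilon_{bt}^2\sim b^{-2/m}\epsilon_t^2\quad(b>0).$$

Write $\bar\mu$ for the mean density of a random measure $\mu$. When $\bar\mu$ is bounded away from $0$ and $\infty$ and $\operatorname{Var}|\mu|=O(1/t)$, put

$$\mathcal C(\mu)=T(\mu,\,|\mu|\bar\mu/|\bar\mu|).$$

Since $\mathcal C(\mu)\le C|\mu|$, an event of probability $O(1/t)$ contributes $o(\epsilon_t^2)$ to $E\mathcal C(\mu)$. We call such events *negligible*.

The first lemma, which uses smoothing by the heat flow as in [3], shows that adding a small proportion of points costs little.

**LEMMA 1.** *Let $\mu$ be as above. Let $\mu''$ have a bounded mean density of mass at most $\alpha$, and let $t\mu''$ be either*

*(a) a Poisson process whose points carry independent weights in $[0,1]$, with laws that may depend on position, or*

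*(b) the union of a fixed number of independent samples from uniformly bounded densities, with sizes that are independent of the points and have variances $O(t)$.*

*Suppose that, outside a negligible event, $\mu=\mu'+\mu''$ and $g'$ is a random density of mass $|\mu'|$. Then, with that event omitted from the expectations on the right,*

$$\{E\mathcal C(\mu)\}^{1/2}\le\{ET(\mu',g')\}^{1/2}+C\{E\|g'+\bar\mu''-\bar\mu\|_*^2\}^{1/2}+(C\alpha^{1/2}+o(1))\epsilon_t.\tag{12}$$

*Here $C$ depends only on $u$ and the bounds for $\bar\mu,\bar\mu''$.*

PROOF. Let $P_s$ be the Neumann heat semigroup on $Q$, with $s=t^{-2/m}$. We have $T(\mu,g'+\mu'')\le T(\mu',g')$ and $W^2(\mu'',P_s\mu'')\le Cs|\mu''|$. Outside a negligible event $|\mu|\ge|\bar\mu|/2$, and then (9) and (11) give

$$\mathcal C(\mu)^{1/2}\le T(\mu',g')^{1/2}+C\Big\{(s|\mu''|)^{1/2}+\|g'+P_s\mu''-\bar\mu\|_*+\big||\mu|-|\bar\mu|\big|\Big\}.$$

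It remains to estimate $P_s\mu''-\bar\mu''$. In case (a), $\operatorname{Var}\int e_\ell\,d\mu''\le C\alpha/t$, since the $e_\ell$ are uniformly bounded. Hence

$$E\|P_s(\mu''-\bar\mu'')\|_*^2\le\frac{C\alpha}{t}\sum_{\ell\ne0}|\ell|^{-2}e^{-2\pi^2s|\ell|^2}\le C\alpha\epsilon_t^2.$$

In case (b) the same estimate applies with $\bar\mu''$ replaced by the conditional mean given the sample sizes. The expected squared $L^2$ distance between these two means is $O(1/t)$. Finally, $\|P_s\bar\mu''-\bar\mu''\|_*^2\le Cs\|\bar\mu''\|_2^2\le C\alpha\epsilon_t^2$. The lemma follows.

Now let $t\mu_t$ be a Poisson process of intensity $tg$. The optimal coupling for $\mathcal C(\mu_t)$ is given by a map $\tau$ that carries $|\mu_t|g$ to $\mu_t$. Indeed, the substitution $y'=\nabla u(y)$ reduces the problem to the quadratic cost, so that $\tau=\nabla v\circ\nabla u$ with $v$ convex and piecewise affine. Put $\xi(y)=\tau(y)-y$, and $\xi=0$ if there are no points.

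**LEMMA 2.** *We have $E\|\xi\|_2^2=O(\epsilon_t^2)$ and $E\|\xi\|_2^4=o(\epsilon_t^2)$. For each $\delta>0$ the event $\|\xi\|_\infty>\delta$ is negligible. For each fixed vector field $b\in L^2(Q)$,*

$$E\Big(\int b\cdot\xi\,dy\Big)^2=o(\epsilon_t^2).\tag{13}$$

PROOF. The first estimate follows from lemma 1 with $\mu'=0$. Chebyshev's inequality for the masses of the cubes of a fixed fine grid shows that $\|\xi\|_2>\delta$ is negligible for each $\delta>0$. As $\xi$ is bounded, this gives the second estimate.

Suppose $x=\tau(y)$ and $|x-y|>\delta$. Choose $y_0$ so that $\nabla u(y_0)$ is the midpoint of $\nabla u(x)$ and $\nabla u(y)$. Then

$$(x-y_0)\cdot(\nabla u(y)-\nabla u(y_0))\le-\delta^2/C.$$

By convexity of $v$, $(x-\tau(y_1))\cdot(\nabla u(y)-\nabla u(y_1))\ge0$ for almost all $y_1$. Hence, with a larger constant, $|\xi(y_1)|\ge\delta^2/C$ for almost all $y_1$ with $|y_1-y_0|\le\delta^2/C$. Thus $\|\xi\|_2$ exceeds a positive number depending only on $\delta$, and the event is negligible.

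For smooth $\zeta$, the integral $\int(\zeta\circ\tau-\zeta)g$ is a centered sample mean, with mean square $O(1/t)$. By Taylor's formula it differs from $\int\nabla\zeta\cdot\xi\,g$ by $O(\|\xi\|_2^2)$. This proves (13) for $b=g\nabla\zeta$, first for smooth $\zeta$ and then, by approximation, for $\zeta$ in the Sobolev space $H^1(Q)$.

Now $\xi=(\nabla^2u)^{-1}\nabla\psi$, where $\psi=v(\nabla u)-y\cdot\nabla u+u$. Given $b$, the Riesz theorem provides a nonrandom $\zeta\in H^1(Q)$ such that

$$\int b\cdot(\nabla^2u)^{-1}\nabla\psi=\int g\,\nabla\zeta\cdot(\nabla^2u)^{-1}\nabla\psi\qquad\text{for all }\psi\in H^1(Q).$$

This reduces the general case to the one just proved.

**LEMMA 3.** *For every regular pair, $E\mathcal C(\mu_t)\sim\gamma(g,u)\epsilon_t^2$.*

PROOF. Define the measure

$$\Lambda_t(dy)=\epsilon_t^{-2}E\{|\mu_t|D(\tau(y),y)\}\,g(y)\,dy.$$

Its mass is $E\mathcal C(\mu_t)/\epsilon_t^2$, which is bounded. For the *standard pair* $(1,|x|^2/2)$ the mass tends to 1, by (3) and conditioning on the number of points.

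*A comparison.* Take a second regular pair, whose associated objects are marked by $\circ$. Let $V_i\subset Q$ be finitely many disjoint open sets. Let $\Psi_i$ be invertible affine maps with $\Psi_iV_i\subset Q$, and let $b_i,\omega_i>0$. Suppose that for $x,y\in V_i$,

$$\rho_i(y):=b_i\,g^\circ(\Psi_iy)|\det\Psi_i|\le g(y),\qquad D(x,y)\le\omega_iD^\circ(\Psi_ix,\Psi_iy).$$

Put $\alpha=1-\sum_i\int_{V_i}\rho_i$. We claim that, along any sequence $t\to\infty$,

$$\limsup\Lambda_t(Q)^{1/2}\le\limsup\Big\{\sum_i\omega_ib_i^{1-2/m}\Lambda^\circ_{b_it}(\Psi_iV_i)\Big\}^{1/2}+C\alpha^{1/2},\tag{14}$$

with $C$ depending only on $(g,u)$.

Retain each point of $\mu_t$ in $V_i$ with probability $\rho_i/g$, obtaining a measure $\mu_{(i)}\le\mu_t$. Map the retained points by $\Psi_i$, and complete them independently outside $\Psi_iV_i$ to a Poisson process of intensity $b_itg^\circ$. Let $\tau_i^\circ$ be its optimal map, let $M_i$ be its number of points divided by $b_it$, and put $\tau_i=\Psi_i^{-1}\tau_i^\circ\Psi_i$.

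Choose smooth functions $0\le\chi_i\le1$ with compact support in $V_i$. The map $\tau_i$ carries $M_i(\chi_i\circ\tau_i)\rho_i$ to $\chi_i\mu_{(i)}$. By lemma 2, except on a negligible event, $\chi_i\circ\tau_i$ vanishes outside $V_i$. Apply lemma 1(a) with

$$\mu'=\sum_i\chi_i\mu_{(i)},\qquad \mu''=\mu_t-\mu',\qquad g'=\sum_iM_i(\chi_i\circ\tau_i)\rho_i1_{V_i}.$$

The maps $\tau_i$ show that

$$ET(\mu',g')\le\sum_i\omega_ib_i\epsilon_{b_it}^2\Lambda^\circ_{b_it}(\Psi_iV_i).$$

The error in the second term of (12) is $\Delta=g'-\sum\chi_i\rho_i$. Since $E(M_i-1)^2=O(1/t)$, Taylor's formula and lemma 2 give $E\|\Delta\|_2^2=O(\epsilon_t^2)$ and $E(\int e_\ell\Delta)^2=o(\epsilon_t^2)$ for each $\ell$. The frequencies $|\ell|>N$ contribute at most $N^{-2}\|\Delta\|_2^2$ to $\|\Delta\|_*^2$. Hence $E\|\Delta\|_*^2=o(\epsilon_t^2)$. Letting first $t\to\infty$ and then $\chi_i\uparrow1_{V_i}$ proves (14).

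*Upper bound.* Take the standard pair as the second pair. By Vitali's theorem, $Q$ can be filled up to arbitrarily small measure by finitely many disjoint, arbitrarily small parallelepipeds $V_i$ of the following kind: $V_i$ is the translate of the interior of $\delta_i(\nabla^2u(y_i))^{-1/2}Q$ with center $y_i$. Let $\Psi_i$ be the corresponding map onto the interior of $Q$, and let $b_i=|V_i|\inf_{V_i}g$.

As the mesh tends to zero, we may take $\omega_i=(1+o(1))\delta_i^2$. Then

$$\omega_ib_i^{1-2/m}=(1+o(1))\,g(y_i)^{1-2/m}(\det\nabla^2u(y_i))^{1/m}|V_i|,$$

and $\alpha\to0$. Thus (14) gives $\limsup\Lambda_t(Q)\le\gamma(g,u)$.

*Lower bound.* Now take the standard pair as the first pair and $(g,u)$ as the second. Let the measures $\Lambda_{t_j}$ of $(g,u)$ converge weakly to $\Lambda$. Let $y$ be an interior point at which $\Lambda$ has the derivative $\theta$ with respect to Lebesgue measure, in the sense of regularly shrinking sets.

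Let $V$ be the translate of $\delta(\nabla^2u(y))^{-1/2}Q$ with center $y$. Apply (14) with a single set, the interior of $Q$, mapped onto the interior of $V$. Take $b=(|V|\max_Vg)^{-1}$, $\omega=(1+o(1))\delta^{-2}$, and $t=t_j/b$. Letting $\delta\to0$, so that $\alpha\to0$, we obtain

$$1\le\lim_{\delta\to0}\delta^{-2}b^{1-2/m}\Lambda(V)=\theta\,g(y)^{2/m-1}(\det\nabla^2u(y))^{-1/m}.$$

This holds for almost every $y$, so $\Lambda(Q)\ge\gamma(g,u)$. The proof is complete.

**LEMMA 4.** *Let regular pairs $(g_n,u_n)$, with costs $T_n$, converge in $C(Q)\times C^2(Q)$ to a regular pair $(g,u)$. Let $H_n$ be the empirical distribution of $k$ independent samples of total size $n$, where $k$ is fixed. Suppose the samples have nonrandom sizes $n_i\ge n/C$ and uniformly bounded densities $g_n^{(i)}$, with $\sum n_ig_n^{(i)}=ng_n$. Then*

$$nET_n(H_n,g_n)\sim\gamma(g,u)a_n.$$

*The same holds when $n$ runs through a subsequence.*

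PROOF. The ratio of the two cost functions tends to 1 uniformly, so we may replace $T_n$ by $T$. Fix a small $\alpha>0$.

Regard the $i$th sample as the beginning of an infinite sequence. Stopping the sequences at independent Poisson numbers with means $(1\pm\alpha)n_i$ gives Poisson processes of intensities $(1\pm\alpha)ng_n$. Except with exponentially small probability, the first contains the given points and the second is contained in them. For large $n$, the smaller process can be thinned to intensity $(1-2\alpha)ng$, and the larger enlarged to intensity $(1+2\alpha)ng$.

Giving each point mass $1/n$, we have an increasing chain of five measures with $H_n$ in the middle. Apply lemma 1 to each consecutive pair $\mu'\le\mu$, with $t=n$ and $g'=|\mu'|\bar\mu'/|\bar\mu'|$. The second term of (12) is $O(n^{-1/2})$, so

$$\{E\mathcal C(\mu)\}^{1/2}\le\{E\mathcal C(\mu')\}^{1/2}+(C\alpha^{1/2}+o(1))\epsilon_n.$$

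By lemma 3, the expected costs at the two ends of the chain are asymptotic to $(1\pm2\alpha)^{1-2/m}\gamma(g,u)\epsilon_n^2$. Now let $\alpha\to0$.

## 5. Reduction to multinomial probabilities

Let $\chi_1,\dots,\chi_k$ be nonnegative Lipschitz functions on $Q$ with sum 1 and with $p_i=\int\chi_i\,dF>0$. Give an observation at $x$ the label $i$ with probability $\chi_i(x)$. The vector $Z_n$ of relative frequencies of the labels is multinomial with parameter $p$. An observation with label $i$ has the distribution $F^{(i)}=\chi_iF/p_i$.

For a probability vector $z$ with positive components, put

$$J(z)=\inf\Big\{I(z,p)+\sum_iz_iI(H^{(i)},F^{(i)})\ \Big|\ H=\sum_iz_iH^{(i)}\in A\Big\}.\tag{15}$$

The expression being minimized, which we call $\tilde I$, is the relative entropy of the joint law of an observation and its label. Hence $\tilde I\ge I(H,F)$. When $\tilde I$ is finite, equality holds if and only if $z_iH^{(i)}=\chi_iH$ for all $i$. Thus $J\ge K$, with equality at the points

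$$z(G)=\Big(\int\chi_1\,dG,\dots,\int\chi_k\,dG\Big),\qquad G\in\mathcal M.$$

Call $z$ *admissible* if $J(z)<\infty$ and $\sum z_iF^{(i)}\notin A$.

**LEMMA 5.** (A) *For admissible $z$ the infimum (15) is attained. Every minimizer $G=\sum z_iG^{(i)}$ satisfies $w(G)=c$ and*

$$dG^{(i)}=e^{\lambda\varphi}dF^{(i)}\Big/\int e^{\lambda\varphi}dF^{(i)},\tag{16}$$

*where $\varphi$ is the potential of $G$ and $0<\sigma\lambda<\infty$.*

(B) *Let admissible vectors converge to a positive vector $z$, and let their values of $J$ tend to $K$. Then any corresponding minimizers have a subsequence converging to some $G\in\mathcal M$ with $z(G)=z$. Along it the densities of the $G^{(i)}$ converge uniformly, the multipliers $\lambda$ converge to that of $G$, and the potentials converge in $C^{2,1/2}(Q)$.*

PROOF. (A) The set $\mathcal H$ of tuples $(H^{(i)})$ with $\tilde I\le J(z)$ is convex and weakly compact. It contains a minimizer by compactness and lower semicontinuity.

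No member of $\mathcal H$ has $\sigma(w(H)-c)>0$, since a small step towards $(F^{(i)})$ would then lower $\tilde I$ without leaving $A$. So a minimizer $G$ has $w(G)=c$ and maximizes $\sigma w$ on $\mathcal H$. It also maximizes $\sigma\int\varphi\,dH$ on $\mathcal H$ for some potential $\varphi$ of $G$. For $\sigma=1$ any potential will do, by (6). For $\sigma=-1$ we take a saddle point of the expression in (6), which exists by the minimax theorem.

Let $G_\lambda^{(i)}$ be the right side of (16), with $\sigma\lambda\ge0$. Its entropy $\tilde I(G_\lambda)$ is continuous in $\lambda$ and is less than $J(z)$ at $\lambda=0$. If it equals $J(z)$ for some $\lambda$, the identity

$$\tilde I(G)=\tilde I(G_\lambda)+\lambda\int\varphi\,d(G-G_\lambda)+\sum_iz_iI(G^{(i)},G^{(i)}_\lambda)$$

gives (16), because the last two terms are nonnegative.

Otherwise all $G_\lambda$ lie in $\mathcal H$. Letting $\sigma\lambda\to\infty$, we find that each $G^{(i)}$ is concentrated where $\sigma\varphi$ is maximal on the support of $F^{(i)}$. But $G$ has a density, and $\nabla\varphi=0$ almost everywhere on a level set. Then (7) gives $w(G)=0$, a contradiction.

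(B) Along a subsequence the $G^{(i)}$ converge weakly and the potentials converge uniformly, to a potential $\varphi$ of the limit $G$. We have $w(G)=c$ and $\tilde I(G)\le K$. Hence $G\in\mathcal M$ and $z_iG^{(i)}=\chi_iG$.

If the multipliers were unbounded, each limit $G^{(i)}$ would be concentrated on a level set of $\varphi$, which is impossible as before. So we may assume that they converge. Their limit is the multiplier of $G$, because $\varphi$ is nonconstant on the support of some $F^{(i)}$. The densities of the minimizers are uniformly Lipschitz and bounded below, and the remaining assertions follow from the estimates in section 3.

For $k=1$, the lemma gives the description of $\mathcal M$ announced in section 2. It also shows that $\mathcal M$ is compact, that $\kappa(G)$ is continuous, and that $\lambda$, $\gamma$, $\nabla^2u$ and $(\nabla^2u)^{-1}$ are bounded on $\mathcal M$.

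From now on $1/h$ is an integer, and the $\chi_i$ are the restrictions to $Q$ of the functions

$$\prod_{j=1}^m(1-|x_j/h-l_j|)_+,\qquad l\in\{0,\dots,1/h\}^m.$$

Constants denoted by $C_0$ do not depend on $h$.

The densities proportional to $1-|x|$ on $[-1,1]$ and on $[0,1]$ are Lipschitz images of the normal law, so they satisfy a logarithmic Sobolev inequality. Suppose $|\lambda|$ exceeds its maximum on $\mathcal M$ by at most 1. By scaling, tensorization and the Holley–Stroock perturbation lemma, each distribution (16) then satisfies that inequality with constant $C_0h^2$. We use three standard consequences [6]. The first two are

$$\operatorname{Var}_{G^{(i)}}\psi\le C_0h^2\int|\nabla\psi|^2dG^{(i)},\qquad W^2(H,G^{(i)})\le C_0h^2I(H,G^{(i)}).\tag{17}$$

The third is that every 1-Lipschitz function $Y$ of independent observations from such distributions satisfies

$$P\{|Y-EY|\ge y\}\le2\exp\{-y^2/(C_0h^2)\}.\tag{18}$$

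We write $B(\psi,\zeta)=\sum_iz_i\operatorname{Cov}_{G^{(i)}}(\psi,\zeta)$. By (7), $B(\varphi,\varphi)>0$.

**LEMMA 6.** *If $h$ is small enough, the following holds for every $G\in\mathcal M$. All $z$ near $z(G)$ are admissible and satisfy*

$$J(z)\le K+C|z-z(G)|.\tag{19}$$

*As $z\to z(G)$, the minimizers in (15) converge to $G$ in the sense of lemma 5(B).*

PROOF. Let $H=\sum z_iH^{(i)}$, with $dH^{(i)}$ proportional to $e^{s\varphi}dG^{(i)}$. By (10) and (11),

$$w(H)=c+sB(\varphi,\varphi)+O(s^2+|z-z(G)|).$$

The choice $s=\sigma C|z-z(G)|$, with $C$ large, puts $H$ in $A$ and proves (19). At $z=z(G)$ we have $I(z,p)<K=J(z)$, so $\sum z_iF^{(i)}\notin A$. This persists nearby because $A$ is closed.

By lemma 5(B), it remains to show that $z(\cdot)$ is one-to-one on $\mathcal M$. Let $G,H\in\mathcal M$ and $z(G)=z(H)=z$. The two distributions have equal values of $I(\cdot,F)$ and of $w$. Therefore (10) and (17) give

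$$I(H,G)=-\lambda\int\varphi\,d(H-G)=\lambda T(H,G)\le C_0\sum_iz_iW^2(H^{(i)},G^{(i)})\le C_0h^2I(H,G).$$

Hence $H=G$ if $C_0h^2<1$.

**LEMMA 7.** *Let $\eta>0$ and let $h$ be small enough. For each $G\in\mathcal M$ there is a neighborhood of $z(G)$ such that, for all large $n$ and all possible values $z$ of $Z_n$ in it,*

$$P\{Z_n=z,\ F_n\in A\}=n^{-k/2}\exp\{-nJ(z)+(\kappa(G)+\theta\eta)a_n\},\qquad|\theta|\le1.\tag{20}$$

PROOF. We may assume $\eta<1$. It suffices to prove (20), with $C_0\eta$ in place of $\eta$, along any sequence $n\to\infty$, $z\to z(G)$. Let $G_z$ be a minimizer in (15), with multiplier $\lambda$, potential $\varphi$ and cost $T$. Put

$$L=n\int\varphi\,d(F_n-G_z),\qquad R=nT(F_n,G_z).$$

By (10), $F_n\in A$ if and only if $\sigma(L+R)\ge0$. Condition on the labels, and change the distribution of the observations with label $i$ from $F^{(i)}$ to $G_z^{(i)}$. This gives

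$$P\{Z_n=z,\ F_n\in A\}=\Pi_n(z)e^{-nJ(z)}E\{e^{-\lambda L};\ \sigma(L+R)\ge0\}.\tag{21}$$

Here $\Pi_n(z)$ is the probability of $z$ under the multinomial distribution with parameter $z$, which has order $n^{-(k-1)/2}$. On the right of (21) and in the rest of the proof, $E$ and $P$ refer to the new distribution.

*The linear term.* The variable $L$ is a sum of $n$ independent, centered, uniformly bounded terms, and its variance has order $n$. The Berry–Esseen theorem shows that every interval of length 1 has probability at most $Cn^{-1/2}$.

If $y=O(a_n)$, an exponential tilt with parameter $O(a_n/n)$ moves the mean of $L$ to $y$. Applying the same theorem after tilting gives, for $C$ large,

$$P\{|L-y|\le C\}\ge C^{-1}n^{-1/2}e^{-Cy^2/n}=n^{-1/2}e^{-o(a_n)}.\tag{22}$$

*The matching term.* Let $\gamma$ be the value in (4) for $G$. Lemmas 4 and 6 give $ER\sim\gamma a_n$. By (9), $R^{1/2}$ is a $C_0$-Lipschitz function of $(X_1,\dots,X_n)$; Gozlan [17] uses the corresponding property of $W$. Thus (18) applies to $R^{1/2}/C_0$, and $(ER^{1/2})^2\sim\gamma a_n$.

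Let $N$ be the event $|R-\gamma a_n|>\eta a_n$, and put $Y=|R^{1/2}-ER^{1/2}|$. For large $n$ we have, on $N$,

$$Y^2\ge\eta^2a_n/C_0,\qquad R\le C_0\eta^{-2}Y^2.$$

Integrating (18), we see that for $h$ small enough and $n$ large,

$$E\{e^{|\lambda|R};\ N\}\le e^{-Ma_n},\qquad M=2\pi+2+\max_{H\in\mathcal M}|\kappa(H)|.\tag{23}$$

Note that $n^{-1/2}\ge e^{-2\pi a_n}$ for large $n$.

*The expectation in (21).* The event $N$ contributes at most the left side of (23). Outside $N$, the condition $\sigma(L+R)\ge0$ implies $-\lambda L\le(\lambda\gamma+|\lambda|\eta)a_n$. Summing over unit intervals bounds this part by

$$Cn^{-1/2}\exp\{(\lambda\gamma+|\lambda|\eta)a_n\}.$$

For the lower bound, take $y=(-\gamma+2\sigma\eta)a_n$. If $|L-y|\le C$ and $N$ does not occur, then $\sigma(L+R)\ge0$ for large $n$. By (22) and (23), the expectation is therefore at least

$$n^{-1/2}\exp\{(\lambda\gamma-2|\lambda|\eta-o(1))a_n\}.$$

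Since $\lambda\gamma\to\kappa(G)$, the lemma follows.

Finitely many of the neighborhoods in lemma 7 cover the compact set $z(\mathcal M)$. We may take them open and as small as we please. Let $\mathcal U$ be their union. The joint laws with $H\in A$ and label distribution outside $\mathcal U$ form a compact set on which $\tilde I>K$. Sanov's upper bound for closed sets [12] therefore gives, for some $\delta>0$,

$$P\{Z_n\notin\mathcal U,\ F_n\in A\}=O(e^{-n(K+\delta)}).\tag{24}$$

**THEOREM 1.** *Let $m\ge3$, let $f,f^*$ be positive Lipschitz densities on $Q$, and let $0<c<\max w$, $c\ne w(F)$. With $A,K$ defined by (2) and $\kappa$ by (4),*

$$\log P\{F_n\in A\}=-nK+(\kappa\beta_m+o(1))\,n^{1-2/m}.$$

*The number $\kappa$ is positive for an upper tail and negative for a lower tail.*

PROOF. There are at most $(n+1)^k$ values of $Z_n$, and $\log n=o(a_n)$. Since $J\ge K$, equations (20) and (24) give

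$$\log P\{F_n\in A\}\le-nK+(\kappa+\eta+o(1))a_n.$$

Now take $G$ with $\kappa(G)=\kappa$, and a value $z$ of $Z_n$ within $C/n$ of $z(G)$. By (19), $nJ(z)\le nK+C$. Hence (20) gives the reverse inequality with $-\eta$ in place of $\eta$. Since $\eta$ is arbitrary, the theorem follows.

## 6. Distributions in the plane

For $m=2$ the number of terms (20) that contribute affects the exponent, so we must examine $J$ near its minima. For $G\in\mathcal M$ put

$$\mathcal E(\psi,\zeta)=\tfrac12\int\nabla\psi\cdot(\nabla^2u)^{-1}\nabla\zeta\,dG,\qquad\psi,\zeta\in H^1(Q).$$

Let $\mathcal L$ be the self-adjoint operator of this form on $L^2(G)$ modulo constants, with covariance as the inner product. Its spectrum is discrete, with smallest eigenvalue $\lambda_1>0$. Let $\nu(G)$ be the dimension of the space of $\psi$ such that

$$(\mathcal L-\lambda)\psi\ \text{is a multiple of }\varphi,\qquad(\mathcal L\psi,\varphi)=0.\tag{25}$$

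These are the linearized equations for a critical point of $I(\cdot,F)$ on the surface $w=c$. We call $G$ *nondegenerate* if $\nu(G)=0$. Since (25) implies $(\mathcal L\psi,(\mathcal L-\lambda)\psi)=0$,

$$\lambda<\lambda_1\quad\text{implies}\quad\nu(G)=0.\tag{26}$$

**LEMMA 8.** *Let $f^*$ be infinitely differentiable in a neighborhood of $Q$, and let $h$ be small enough. For each $G\in\mathcal M$, the function $J$ is infinitely differentiable near $z(G)$. Its Hessian at $z(G)$, in the variables $z_1,\dots,z_{k-1}$, has a kernel of dimension at most $\nu(G)$. If $f^*$ is analytic, so is $J$ near $z(G)$.*

PROOF. Let $\mathcal X$ be the space of $\varphi\in C^{2,1/2}(Q)$ that have integral zero and satisfy the boundary condition in (8). Let $\mathcal Y$ be the space of functions in $C^{1/2}(Q)$ with integral zero. With $u=(|x|^2-\varphi)/2$, and with $g^{(i)}$ the density defined by (16), put

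$$\Phi(\varphi,\lambda,z)=f^*(\nabla u)\det\nabla^2u-\sum_iz_ig^{(i)}.$$

For $\varphi\in\mathcal X$ near the potential of $G$, the map $\nabla u$ is a diffeomorphism of $Q$, as one sees by even periodic extension. Thus $\Phi$ takes values in $\mathcal Y$. It is a smooth map of Banach spaces, and is analytic if $f^*$ is.

Differentiating $\int\zeta\circ(\nabla u)^{-1}dF^*$ shows that, at the point belonging to $G$,

$$\int\zeta\,(\partial_\varphi\Phi)\psi\,dx=\mathcal E(\psi,\zeta)-\lambda B(\psi,\zeta).\tag{27}$$

By (17), $B(\psi,\psi)\le C_0h^2\mathcal E(\psi,\psi)$. So for small $h$ only constants are annihilated by $\partial_\varphi\Phi$.

If the conditions on the integrals are dropped, $\partial_\varphi\Phi$ is a compact perturbation of

$$\psi\mapsto\psi-\tfrac12g\operatorname{tr}\{(\nabla^2u)^{-1}\nabla^2\psi\}.$$

The latter is an isomorphism, by Schauder theory for the periodic extensions. Hence $\partial_\varphi\Phi$ has index zero, and it is an isomorphism from $\mathcal X$ onto $\mathcal Y$. The implicit function theorem now solves $\Phi=0$ for $\varphi$ as a function of $(\lambda,z)$.

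Along this family $w$ is smooth by (7), and $\dot w=\int\varphi\dot g$ by (10) and (11). Differentiation in $\lambda$ gives

$$\mathcal E(\dot\varphi,\zeta)=B(\varphi+\lambda\dot\varphi,\zeta),\qquad\dot w=B(\varphi+\lambda\dot\varphi,\varphi).$$

Taking $\zeta=\dot\varphi$ yields $B(\dot\varphi,\dot\varphi)\le C_0h^4B(\varphi,\varphi)$, so $\dot w>0$ for small $h$. Hence $w=c$ determines $\lambda$ as a function of $z$. By lemma 6 and local uniqueness, this solution is the minimizer in (15). Thus $J$ is smooth, or analytic, as asserted.

Write $z_ig^{(i)}=\chi_ife^{\theta_i+\lambda\varphi}$. Since $\dot w=0$, the derivative of $J$ in a direction $\dot z$ with $\sum\dot z_i=0$ is $\sum\theta_i\dot z_i$. At $z(G)$ the $\theta_i$ are all equal. If $\dot z$ is in the kernel of the Hessian, the $\dot\theta_i$ are all equal too. It follows that

$$\dot g/g=\lambda\dot\varphi+\dot\lambda\varphi+\text{const.},\qquad\dot z_i=\int\chi_i\dot g.$$

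Differentiation of (8) gives $\dot g/g=\mathcal L\dot\varphi$, and $\int\varphi\dot g=0$. So $\dot\varphi$ satisfies (25). If $\dot\varphi=0$, then $\dot g=0$ and $\dot z=0$. This proves the bound on the dimension.

**THEOREM 2.** *Let $m=2$, let $f,f^*$ be positive Lipschitz densities on $Q$, and let $f^*$ be infinitely differentiable in a neighborhood of $Q$. Let $0<c<\max w$, $c\ne w(F)$, and define $r_n$ by (1) and (2).*

(A) *The sequence $r_n$ is bounded for large $n$, and*

$$\frac{\kappa}{4\pi}-\frac12\le\liminf r_n\le\limsup r_n\le\sup_{G\in\mathcal M}\Big\{\frac{\kappa(G)}{4\pi}+\frac{\nu(G)-1}{2}\Big\}.$$

(B) *If $c<w(F)$, or if all $G\in\mathcal M$ are nondegenerate, then*

$$\lim r_n=-\frac12+\frac1{4\pi}\max_{G\in\mathcal M}\ \lambda\int_Q(\det\nabla^2u)^{1/2}dx.$$

(C) *If $f^*$ is analytic in a neighborhood of $Q$, then $\lim r_n$ exists, whether or not the minimizers are degenerate.*

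PROOF. For a small neighborhood of $z(G)$, let $\Sigma_n$ be the sum of $e^{-n(J(z)-K)}$ over the values of $Z_n$ in it. By (20), the contribution of this neighborhood to $e^{nK}P\{F_n\in A\}$ is

$$\Sigma_n\,n^{-k/2+(\kappa(G)+\theta\eta)/(4\pi)},\qquad|\theta|\le1.\tag{28}$$

By (24), only finitely many neighborhoods need be considered.

Since $J(z)\le K+C|z-z(G)|^2$, we have $\Sigma_n\ge n^{(k-1)/2}/C$. Let $l$ be the rank of the Hessian at $z(G)$. Near that point $J$ is uniformly convex in some $l$ of the variables $z_1,\dots,z_{k-1}$. Summing first over these and using $J\ge K$, we get

$$\Sigma_n\le Cn^{l/2}n^{k-1-l}.$$

Lemma 8 gives $k-1-l\le\nu(G)$. Substitution in (28) proves boundedness, and letting $\eta\to0$ proves the inequalities in (A). Part (B) follows, because $c<w(F)$ implies $\lambda<0$, so that (26) applies.

For (C), note that $\nabla J$ is bounded near $z(G)$. As in lemma 5 of [18], $\Sigma_n$ therefore lies between constant multiples of $n^{k-1}\int e^{-n(J-K)}dz$, taken over a slightly smaller and a slightly larger neighborhood.

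The function $J-K$ is analytic and nonnegative, and vanishes at $z(G)$. By the theorem on Laplace integrals with analytic phase ([4], chapter 7), there is a number $b\ge0$ such that the integral is $n^{-b+o(1)}$ for every sufficiently small neighborhood. Hence (28) gives $\limsup r_n-\liminf r_n\le\eta/(2\pi)$. Since $\eta$ is arbitrary, the limit exists.

## 7. The uniform distribution

For $F=F^*=U$ the variational problem can be solved for all thresholds. Put $V(q)=e^q-1-q$ and, for $t>0$,

$$\Theta_b(t)=\int_{V(q)<t}\frac{e^{bq}\,dq}{(t-V(q))^{1/2}},\qquad S(t)=\int_{V(q)<t}(t-V(q))^{1/2}dq.$$

**THEOREM 3.** *Let $F=F^*=U$ and $0<c<m/3=\max w$. There is a unique $t>0$ with $c=4mS(t)/\Theta_0(t)^3$, and*

$$K=m\Big\{\frac{3S(t)}{\Theta_0(t)}-t\Big\},\qquad\kappa=\tfrac14\Theta_0(t)^{2-m}\Theta_{1-1/m}(t)^m.$$

*The set $\mathcal M$ consists of $2^m$ nondegenerate distributions. In particular, for $m=2$,*

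$$P\{W^2(U_n,U)\ge c\}=n^{r(c)+o(1)}e^{-nK},\qquad r(c)=\frac{\Theta_{1/2}(t)^2}{16\pi}-\frac12.\tag{29}$$

*The function $r$ is continuous on $(0,2/3)$. It tends to $\pi/8-1/2$ as $c\to0$ and to $\pi/16-1/2$ as $c\to2/3$.*

PROOF. *The function $\Theta_0$.* By Fubini's theorem and Binet's formula for the gamma function,

$$\int_0^\infty e^{-st}\Theta_0(t)\,dt=(\pi/s)^{1/2}e^ss^{-s}\Gamma(s)=\frac{\pi\sqrt2}{s}\exp\int_0^\infty e^{-st}\varrho(t)\,dt,$$

where $\varrho(t)=t^{-1}\{\frac12-t^{-1}+(e^t-1)^{-1}\}$. This function is positive and bounded, and its integral diverges. Expanding the exponential gives $\Theta_0(0+)=\pi\sqrt2$ and

$$\Theta_0'=\pi\sqrt2\sum_{j\ge1}\varrho^{*j}/j!>0,\qquad\Theta_0(\infty)=\infty,\tag{30}$$

where $\varrho^{*j}$ is the $j$-fold convolution.

*One dimension.* Fix $\lambda>\pi^2/2$ and minimize $I(G,U)-\lambda w(G)$ over distributions on $[0,1]$. A minimizer exists by compactness. For a continuous distribution function $G(x)$ we have $\varphi'=2(x-G(x))$ and $w(G)=\int_0^1(x-G(x))^2dx$. The densities $1+s\cos\pi x$, with $s$ small, show that $U$ is not a minimizer.

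By (6), a minimizer also minimizes $I(H,U)-\lambda\int\varphi\,dH$. So its density is $e^q$ with $q=\lambda\varphi+\text{const.}$, and

$$q''=2\lambda(1-e^q),\qquad q'(0)=q'(1)=0.\tag{31}$$

Hence $q'^2=4\lambda(t-V(q))$ for some $t>0$, and $q$ consists of $j$ congruent monotone arcs. Stretching one arc over $[0,1]$ preserves $I$ and multiplies $w$ by $j^2$. Therefore $j=1$, which means that $\Theta_0(t)=2\lambda^{1/2}$.

By (30) this determines $t$. There are thus exactly two minimizers, which are reflections of each other. On the monotone arc $dx=|dq|/\{\Theta_0(t-V(q))^{1/2}\}$, with $\Theta_0$ evaluated at $t$. Hence

$$\int e^{bq}dx=\frac{\Theta_b}{\Theta_0},\qquad w=\frac1{4\lambda^2}\int q'^2dx=\frac{4S}{\Theta_0^3}=:c_1(t).$$

Multiplying (31) by $q$ and integrating gives $\int q(e^q-1)dx=2S/\Theta_0$. Also $t+\int q\,dx=\int(t-V)dx=S/\Theta_0$. The entropy of a minimizer is therefore $K_1=3S/\Theta_0-t$.

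Comparison of the minimum problems for two values of $\lambda$ shows that $c_1$ is nondecreasing. It is strictly increasing, since equality would give the two problems a common minimizer. It is continuous and tends to 0 as $t\to0$. As $t\to\infty$ we have $\lambda\to\infty$, so $c_1$ tends to $\sup w=1/3$. This proves the first assertion.

Next we show that $\lambda<\lambda_1$. A first eigenfunction satisfies $-\psi''=2\lambda_1e^q\psi$ and $\psi'(0)=\psi'(1)=0$. Along the densities $e^q(1+s\psi)$, the coefficient of $s^2$ in $I-\lambda w$ is $\frac12(1-\lambda/\lambda_1)\int\psi^2e^qdx$. Hence $\lambda\le\lambda_1$.

Suppose equality holds. Then $\psi$ can be normalized to be the derivative, with respect to $q(0)$, of the solution of $q''=2\lambda(1-e^q)$, $q'(0)=0$, with $\lambda$ fixed. The first positive zero of $q'$ is $x_*=\Theta_0(V(q(0)))/(2\lambda^{1/2})$. Differentiating $q'(x_*)=0$ gives

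$$\psi'(1)=-q''(1)\,\frac{dx_*}{dq(0)}.$$

The right side is nonzero by (30), a contradiction.

*Several dimensions.* We use Talagrand's tensorization argument [24]. For a distribution $H$ on $Q$, $I(H,U)$ is the sum of the mean entropies of the successive conditional distributions of the coordinates. Coupling one coordinate at a time shows that $w(H)$ is at most the sum of their mean transportation costs, with equality for product distributions.

Choose $\lambda$ so that $c=mc_1(t)$. The one-dimensional result gives

$$I(H,U)-\lambda w(H)\ge m(K_1-\lambda c_1).$$

Thus $K=mK_1$, and all products of one-dimensional minimizers belong to $\mathcal M$.

Conversely, if $H\in\mathcal M$, equality forces its first marginal to be a one-dimensional minimizer. Since the coordinates can be taken in any order, the same is true of every marginal. Then $I(H,U)$ equals the sum of the marginal entropies, so $H$ is their product.

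For such a product, $\mathcal L$ is the sum of the one-dimensional operators and has the same $\lambda_1$. Hence $\nu=0$ by (26). Since $\det\nabla^2u=g$, we have $\kappa=\lambda\int g^{1-1/m}dx$, which is the stated value. Formula (29) follows from theorem 2(B).

*The limits of $r$.* The function $\Theta_{1/2}$ is continuous and tends to $\pi\sqrt2$ as $t\to0$. Now let $t\to\infty$. Bounding the concave function $t-V$ below by its chord shows that the range $q<0$ contributes $O(t^{-1/2})$.

On $q>0$ put $e^q=ye^{q_+}$, where $q_+>0$ and $V(q_+)=t$. Then $e^{q_+}\sim t$. By concavity in $y$,

$$t-V=e^{q_+}(1-y)+\log y\ge t(1-y).$$

Dominated convergence gives $\Theta_{1/2}(t)\to\int_0^1\{y(1-y)\}^{-1/2}dy=\pi$. This completes the proof.

REMARK. Laplace integrals with analytic phase in finite dimensions have rational exponents. The exponent in (29), by contrast, takes every value between $\pi/16-1/2$ and $\pi/8-1/2$. Its excess over the half-space value $-1/2$ is the multiplier $\lambda$ times the coefficient of $\log n$ in the matching cost. We have determined the exponent, but not the probability up to a bounded factor. The latter would require, among other things, a version of lemma 4 with a bounded error.
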